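# Sparse Deconvolution from $2d-d/n$ Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many one-dimensional deconvolutions are needed to recover every configuration of $n$ particles in dimension $d$? Daneshmand and Bach use $2d-1$ linear projections after a random change of basis. Without randomness, $\Omega(d\log n)$ linear projections are necessary. We allow arbitrary continuous functions, called slices, and prove that $2d-\lfloor d/n\rfloor$ of them suffice. When $n$ is a power of two, $2d-\lceil d/n\rceil$ are necessary, even for approximate recovery of separated particles. If the slices include the coordinates, this lower bound extends to every $n$, with a small loss in dimensions just below a power of two. We also construct $O(d^2)$ slices from which every configuration is recovered in polynomial time and at polynomial precision, with no separation assumption.

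## 1 Introduction

**Slicing.** Let $d\ge2$, and let $\mathcal M_n$ be the set of measures
$$\mu=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad w_i\in[0,1]^d,$$
where particles may coincide. A *slice* is a continuous function $f:[0,1]^d\to\mathbb R$. Moments of the pushforward $f_*\mu$ are generalized moments of $\mu$, and a one-dimensional deconvolution turns them into the unordered list $f(w_1),\dots,f(w_n)$. The lists of slices $f_1,\dots,f_m$ determine every measure in $\mathcal M_n$ unless there are $\mu\ne\nu$ in $\mathcal M_n$ with
$$(f_j)_*\mu=(f_j)_*\nu,\qquad j=1,\dots,m. \tag{collision}$$

Daneshmand and Bach [9] use $2d-1$ slices: the coordinates $[w]_q$, and the sums $[w]_1+[w]_q$ that glue the coordinates together. These slices have collisions. The three cyclic shifts of $(-1,0,1)/\sqrt2$ give the list $\{-1,0,1\}/\sqrt2$ in all five slices, and so do their negatives. Both triples satisfy Assumption $A_1$ of [9], so the deterministic guarantee in Lemma 8 there needs a stronger hypothesis.

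The moments in [9] are a matter of design, however, and the slices need not be linear. We ask for the least number of slices that admit no collision.

**Linear slices.** For a fixed measure, $d+1$ random projections suffice [2]. Projections that must work for all measures are studied in discrete tomography [16] and in the theory of sorting-based embeddings [3, 10, 15]. For $n\ge 2$, at least $2d-1$ of them are needed, and the required number grows as $\Omega(d\log n)$ [10].

**Nonlinear slices.** Nonlinear slices appear in generalized sliced Wasserstein distances [14]. Kolmogorov's superposition theorem [13] provides $2d+1$ slices that determine all measures. Sternfeld [18] proves that $2d+1$ terms are necessary to represent all continuous functions, but this does not produce a collision with a prescribed number of particles. For $\mathcal M_n$, the best published lower bound that we know is $m\ge d$, from invariance of domain [1].

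## 2 Main results

We use the distance $W(\mu,\nu)=\min_\sigma\max_i\|w_i-w'_{\sigma(i)}\|$, where the $w_i'$ are the particles of $\nu$ and $\sigma$ ranges over permutations. Throughout, $r$ is the number of ones in the binary expansion of $n$, and $N$ is the least power of two with $N\ge d$.

Put $\gamma=1/(6rn^2)$. A collision is *wide* if $W(\mu,\nu)\ge\gamma$ and the particles of each measure are pairwise at least $\gamma$ apart. A wide collision rules out recovery to accuracy $\epsilon<\gamma/2$, even for separated particles.

**Theorem 1.**

(i) *For all $n$ and $d$, there are $2d-\lfloor d/n\rfloor$ real-analytic slices, the first $d$ of which are the coordinates, that have no collision.*

(ii) *If $n$ is a power of two, every system of fewer than $2d-\lceil d/n\rceil$ slices has a wide collision.*

Thus, when $n$ is a power of two dividing $d$, the least number of slices is exactly
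$$2d-\frac dn .$$
One particle needs $d$ slices, two need $3d/2$, and four need $7d/4$. Part (ii) assumes only continuity, so the slices may be designed with the accuracy $\epsilon$ known in advance.

A collision persists when common particles are added. Hence, for every $n$, the optimal number lies between $2d-\lceil 2d/n\rceil$ and $2d-\lfloor d/n\rfloor$. The next theorem sharpens this for the architecture of [9], with arbitrary continuous gluing slices.

**Theorem 2.** *Let $n$ be arbitrary, and put*
$$k=\begin{cases}\lceil d/n\rceil & \text{if } \lceil d/n\rceil\le N-d+1,\\[2pt] \lceil d/(n-r+1)\rceil&\text{otherwise.}\end{cases}$$
*Every system of fewer than $2d-k$ slices that includes the coordinates has a wide collision. Every system of fewer than $2d-k$ slices that are $C^1$ on a common nonempty open set has a collision.*

For example, three particles in dimension $12$ need exactly $20$ such slices. The second case arises only when $d$ is within $d/n$ of the next power of two, and there $n-r+1\ge n-\log_2n$. The regularity condition covers slices computed by finite ReLU networks.

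The sorted lists contain $mn$ numbers, so the threshold in Theorem 1 corresponds to $(2n-1)d$ numbers. Dym et al. [10] reach this dimension by linearly compressing a larger family of sorted projections. When $n$ is a power of two dividing $d$, Theorem 1 shows that sorted slices reach it with no compression and cannot go below it.

Theorem 1(i) gives neither an efficient decoder nor a bound on the required precision. We obtain both with more slices, whose number is still independent of $n$ and $\epsilon$.

**Theorem 3.** *For all $n$, $d$ and $\epsilon\in(0,1)$, there are $O(d^2)$ slices with values in $[0,1]$, and an accuracy $\delta=1/\mathrm{poly}(n,d,1/\epsilon)$, with the following property. For every $\mu\in\mathcal M_n$, given the lists with error at most $\delta$ in each entry, Algorithm 1 returns $\nu\in\mathcal M_n$ with $W(\mu,\nu)\le\epsilon$. Its running time is $\mathrm{poly}(n,d,1/\epsilon)$, as are the description size, evaluation time and Lipschitz constant of each slice.*

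## 3 Background

**Characteristic classes.** Cohomology has coefficients in $\mathbb F_2$, and $\mathrm{sw}(E)=\sum_i\mathrm{sw}_i(E)$ denotes the total Stiefel–Whitney class. We use three standard facts about a real vector bundle $E$ of rank $q$ over $M$; see [12] for background.

- **(F1)** If $E$ has a nowhere-zero section, then $\mathrm{sw}_q(E)=0$. If $M$ is a closed $q$-manifold and a smooth section has exactly one zero, which is transversal, then $\mathrm{sw}_q(E)\neq0$.
- **(F2)** We have $\mathrm{sw}(E\oplus E')=\mathrm{sw}(E)\,\mathrm{sw}(E')$. For a line bundle $\lambda$ with $\alpha=\mathrm{sw}_1(\lambda)$, we have $\mathrm{sw}(E\otimes\lambda)=\sum_i\mathrm{sw}_i(E)(1+\alpha)^{q-i}$.
- **(F3)** The projective bundle $P(E)$ has cohomology ring $H^*(M)[\alpha]\big/\big(\sum_i\mathrm{sw}_i(E)\alpha^{q-i}\big)$, where $\alpha$ is the class of the tautological line bundle.

**Epicycles.** Let $M_0$ be a point, representing the set $\{0\}\subset\mathbb R^d$. Define recursively
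$$M_t=\big(S^{d-1}\times M_{t-1}\times M_{t-1}\big)\big/\big((u,C',C'')\sim(-u,C'',C')\big).$$
The class of $(u,C',C'')$ represents the set of *centers*
$$C=\tfrac14(u+C')\cup\tfrac14(-u+C'').$$
The space $M_t$ is a closed manifold of dimension $(d-1)(2^t-1)$. By induction, the $2^t$ centers sum to zero, have norm at most $(1-4^{-t})/3$, and are pairwise at least $2\cdot4^{-t}$ apart.

Let $\xi_t$ be the bundle over $M_t$ whose fiber consists of the real functions on $C$. The constant section gives $\mathrm{sw}_{2^t}(\xi_t)=0$.

**Lemma 4.** *We have $\mathrm{sw}_{2^t-1}(\xi_t)^{d-1}\ne0$, and $\mathrm{sw}_i(\xi_t)^N=0$ for all $i\ge1$.*

These spaces and their classes are known from the study of configuration spaces and $k$-regular maps; see Chisholm [8] and the monograph [5]. Appendix A gives a short proof.

## 4 Deconvolution with few slices

Call a tuple of $q\ge 2$ distinct points *blocked* if, in every slice, each of its points has the same value as another one. If $\mu$ and $\nu$ collide, the support of $\mu-\nu$ is blocked and has at most $2n$ points. Thus Theorem 1(i) follows from the next lemma, proved in Appendix B.

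**Lemma 5.** *There are $2d-\lfloor d/n\rfloor$ real-analytic slices, the first $d$ being the coordinates, with no blocked tuple of at most $2n$ points.*

For generic polynomial slices, a dimension count in the style of [1] shows that blocked tuples form a set of dimension at most $d$. Such a set cannot accumulate along the whole diagonal. Hence some small ball contains no blocked tuple, and we rescale a region inside it to the cube. Localization is used for a similar purpose in the construction of $k$-regular maps in [7].

## 5 Collisions

We search for a collision by displacing $n$ centers in opposite directions. Reversing all displacements exchanges the two measures, so the collision equations are odd.

### 5.1 Odd equations

Write $n=n_1+\dots+n_r$, where $n_i=2^{t_i}$ and $n_1>\dots>n_r$. Let $M=\prod_iM_{t_i}$ and $\xi=\bigoplus_i\xi_{t_i}$. A point of $M$ gives a disjoint union $C=C_1\sqcup\dots\sqcup C_r$ of *clusters*, and the fiber of $\xi$ is $\mathbb R^C$. Define
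$$\Sigma=\Big\{(C,v):\ C\in M,\ \ v:C\to\mathbb R^d,\ \ \max_{c\in C}\|v_c\|=\tfrac1{2n^2}\Big\},\qquad a=2d-1-N .$$
Since $d\le N\le2d-2$, we have $1\le a\le d-1$.

**Lemma 6** (Common zero). *Let $0\le T<nN-r(d-1)$. Let $D_1,\dots,D_a:\Sigma\to\xi$ be continuous and fiber-preserving, and let $\Delta:\Sigma\to\mathbb R^T$ be continuous. If all these maps are odd in $v$, they have a common zero.*

*Proof.* The quotient of $\Sigma$ by $v\mapsto-v$ is $P(\xi^{\oplus d})$. Let $\lambda$ be its tautological line bundle, and put
$$Q(\alpha)=\sum_i\mathrm{sw}_i(\xi)\,\alpha^{n-i}\in H^*(M)[\alpha].$$
The maps define a section of $(\xi\otimes\lambda)^{\oplus a}\oplus\lambda^{\oplus T}$. By (F2) and (F3), the top class of this bundle is $Q^a\alpha^T$ modulo $Q^d$.

Suppose that there is no common zero. By (F1), $Q^d$ divides $Q^a\alpha^T$. Since $Q$ is monic, it can be cancelled, so $\alpha^T=Q^{d-a}V$ for some polynomial $V$. Since $N$ is a power of two, Lemma 4 gives $Q^N=\alpha^{nN}$. Therefore $Q^N=\alpha^{nN-T}Q^{d-a}V$. The choice of $a$ ensures $N-(d-a)=d-1$, whence
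$$Q^{d-1}=\alpha^{nN-T}V .\tag{1}$$
On the other hand,
$$Q=\prod_{i=1}^r\big(\alpha^{n_i}+\dots+\mathrm{sw}_{n_i-1}(\xi_{t_i})\,\alpha\big).$$
The coefficient of $\alpha^{r(d-1)}$ in $Q^{d-1}$ is therefore $\prod_i\mathrm{sw}_{n_i-1}(\xi_{t_i})^{d-1}$. It is nonzero by Lemma 4 and the Künneth formula. This contradicts (1), because $r(d-1)<nN-T$. ∎

### 5.2 Matching the lists

There are two ways to make the lists of a slice agree. We can compare the values center by center, which gives a map $D_j$. We can also compare the sorted values, which gives $n$ components of $\Delta$. Treating exactly $a$ slices in the first way is what makes Lemma 6 applicable in every dimension.

When $n$ is not a power of two, each additional cluster lowers the bound on $T$ by $d-1$. The coordinate slices let us recover this loss. We translate consecutive clusters so that their lists meet end to end, and two equations at the junction then reduce to one. Appendix C carries out this construction.

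**Lemma 7.** *Let $1\le k\le d$ be an integer with*
$$nk\ \ge\ d+(r-1)\max\{0,\ k-1-(N-d)\}.\tag{2}$$
*Consider at most $2d-1-k$ slices, which include the coordinates if $r>1$. Then they have a wide collision.*

*Proof of Theorems 1(ii) and 2.* The choice $k=\lceil d/n\rceil$ satisfies (2) if $r=1$, and also if $k\le N-d+1$. The maximum in (2) is always at most $k$, so $k=\lceil d/(n-r+1)\rceil$ satisfies (2) in all cases. This proves the claims about wide collisions.

Now suppose that the slices are $C^1$ on an open set, and take a point where their Jacobian has maximal rank. If this rank is less than $d$, the constant rank theorem gives two points with identical slice values, hence a collision. Otherwise, $d$ of the slices form a local chart. Its image contains a cube, which we rescale to $[0,1]^d$ coordinate by coordinate. Lemma 7 applies in this chart, and the resulting collision pulls back to the original slices. ∎

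## 6 Polynomial-time deconvolution

We now prove Theorem 3; the details are in Appendix D. We round the particles to a grid and hash the result. A hash value must pass through meaningless intermediate values to be a continuous function of the particle. We arrange for two slices to pass through the same intermediate values, so that they cancel.

**Rounding.** Set
$$s=(d+1)n,\qquad G=\lceil s\sqrt d/\epsilon\rceil,\qquad \eta=\frac1{222\,(d+1)^4s},\qquad K=s^2+s+G+1,$$
and let $R$ be the least power of two with $R\ge160\,dK(G+1)$.

Split $\{1,\dots,d\}$ recursively into nearly equal halves, obtaining a binary tree of *blocks*. For a block $B$ of size $b$ and $z\in\{0,\dots,G\}^B$, define
$$\varphi_z(x)=\Pr\big(\lfloor G[x]_q+U\rfloor=z_q\ \text{for all }q\in B\big),\qquad \pi^B(z)=\sum_{i=1}^n\varphi_z(w_i),$$
where $U$ is uniform on $[0,1)$. The vectors $\pi^B$ are nonnegative, and those of the two children of $B$ are marginals of $\pi^B$.

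As $U$ increases, the rounded point follows a monotone chain of at most $b+1$ grid points. Their coordinate sums are distinct modulo $b+1$; call this residue the *color*. Consequently, $\pi^B$ is $s$-sparse, and at most one $z$ of each color has $\varphi_z(x)>0$.

**Paired slices.** For a color and a hash function $h:\{0,\dots,G\}^B\to\{0,\dots,R-1\}$, define
$$f(x)=\sum_z h(z)\min\{1,\varphi_z(x)/\eta\},\qquad g(x)=f(x)+\sum_z(\varphi_z(x)-\eta)_+,\tag{3}$$
where both sums run over that color. We use the slices $f/R$ and $g/R$, with accuracy $\delta=\eta/R$.

**Lemma 8.** *The lists of these $2(b+1)$ slices yield an estimate $\widehat H$ of the histogram $h_*\pi^B$ with $\ell_1$ error at most $\theta=3s\eta$.*

**Gluing.** What remains is a sparse recovery problem. We use the expander sketches of Berinde et al. [4], with a recursion over blocks as in [11].

**Lemma 9.** *For each block of size $b$, there are $4b$ hash functions, of polynomial description size and evaluation time, such that every $K$-sparse vector $y$ satisfies*
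$$\frac1{4b}\sum_{j=1}^{4b}\|(h_j)_*y\|_1\ge\frac12\|y\|_1 .$$

We take the slices (3) for all blocks, colors and hash functions. Their number is $\sum_B8b(b+1)=O(d^2)$.

---

**Algorithm 1** Deconvolution from paired slices

**Require:** the estimates $\widehat H_j$ of Lemma 8 for every block.

1. For each block $B$, from the leaves to the root:
   - If $B$ is a leaf, let $A=\{0,\dots,G\}$. Otherwise, let $A$ be the product of the supports of the estimates at its children.
   - Minimize $\sum_j\|(h_j)_*y-\widehat H_j\|_1$ over vectors $y$ supported on $A$.
   - Let $\widehat\pi^B$ keep the $s$ entries of $y$ that are largest in absolute value.
2. Let $\widehat\pi$ be the estimate at the root. Join two points of its support if their $\ell_\infty$ distance is at most one.
3. For each connected component $\Gamma$, choose $z\in\Gamma$, round $\widehat\pi(\Gamma)$ to the nearest integer, and **return** that many particles at $z/G$.

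---

**Lemma 10.** *Algorithm 1 runs in polynomial time and returns $\nu\in\mathcal M_n$ with $W(\mu,\nu)\le\epsilon$.*

This completes the proof of Theorem 3. The hash functions are drawn at random once, and a successful draw works for all measures.

## 7 Discussion

We have determined the number of one-dimensional problems in a deterministic sparse deconvolution, up to rounding, for all powers of two $n$. With coordinate slices, the same answer holds for every $n$ outside the exceptional dimensions of Theorem 2.

**Beyond powers of two.** For other $n$, our sharper lower bound uses coordinates to translate the clusters. We do not know whether rough slices can do better, for instance whether $3d/2+o(d)$ of them can determine three particles. The exceptional dimensions and the rounding of $d/n$ also remain open.

**Beyond uniform weights.** Lemma 5 excludes blocked tuples regardless of their weights. Its slices therefore determine all probability measures with at most $n$ atoms. Wherever the bounds match up to rounding, knowing that the weights are uniform saves at most one slice.

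**Efficient gluing.** Theorem 3 uses $O(d^2)$ slices, while identification needs at most $2d$. Whether $O(d)$ slices permit recovery at polynomial precision is open.

## References

[1] T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[2] A. Andoni, D. Hsu, K. Shi, and X. Sun. Correspondence retrieval. *COLT*, 2017.

[3] R. Balan, N. Haghani, and M. Singh. Permutation-invariant representations with applications to graph deep learning. *Applied and Computational Harmonic Analysis*, 2025.

[4] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton Conference*, 2008.

[5] P. Blagojević, F. Cohen, M. Crabb, W. Lück, and G. Ziegler. Equivariant cohomology of configuration spaces mod 2: The state of the art. arXiv:2004.12350, 2021.

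[6] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, and M. Michałek. Constructions of $k$-regular maps using finite local schemes. *Journal of the European Mathematical Society*, 2019.

[8] M. Chisholm. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proceedings of the American Mathematical Society*, 1979.

[9] H. Daneshmand and F. Bach. Polynomial-time sparse deconvolution. arXiv:2204.07879, version dated June 1, 2022.

[10] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

[11] A. Gilbert, H. Ngo, E. Porat, A. Rudra, and M. Strauss. $\ell_2/\ell_2$-foreach sparse recovery with low risk. *ICALP*, 2013.

[12] D. Husemoller. *Fibre Bundles*, third edition. Springer, 1994.

[13] A. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 1957.

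[14] S. Kolouri, K. Nadjahi, U. Şimşekli, R. Badeau, and G. Rohde. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.

[15] C. G. Lester and R. H. Sørensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.

[16] J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 2008.

[17] D. Quillen. The Adams conjecture. *Topology*, 1971.

[18] Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics*, 1985.

# Appendix

## A Classes of the epicycle bundle

*Proof of Lemma 4.* Both claims are trivial for $t=0$.

For the first claim, write $\xi_t=\mathbb R\oplus\zeta$, where $\zeta$ consists of the functions with zero sum. The first $d-1$ coordinates of the centers define a section of $\zeta^{\oplus(d-1)}$, a bundle of rank $\dim M_t$. This section vanishes exactly when all centers lie on the last axis.

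The two halves of $C$ have means $\pm u/4$. At a zero, therefore, $u=\pm e_d$, and $C'$ and $C''$ are zeros in $M_{t-1}$. By induction and the identification defining $M_t$, there is exactly one zero.

Near this zero, the first $d-1$ coordinates of the $2^t-1$ unit vectors form a chart. The section is linear in this chart. It is injective, because each unit vector is a multiple of a difference of two means of centers. So the zero is transversal, and (F1) and (F2) give the first claim.

We prove the second claim by induction on $t$. Put $Y=M_{t-1}$, $E=\xi_{t-1}$ and $q=2^{t-1}$. Let $\widetilde Y=(S^\infty\times Y\times Y)/\mathbb Z_2$, with the same involution as in the definition of $M_t$. The bundle $E\times E$ induces a bundle $\widetilde E$ over $\widetilde Y$, whose restriction to $M_t$ is $\xi_t$. Let $z\in H^1(\widetilde Y)$ be the class of the double cover.

Quillen's detection theorem [17, §3] states that restriction to the fiber and to the diagonal,
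$$H^*(\widetilde Y)\longrightarrow H^*(Y\times Y)\oplus H^*(\mathbb{RP}^\infty\times Y),$$
is injective. We use it to verify
$$\mathrm{sw}(\widetilde E)^N=(1+z)^{qN}.\tag{4}$$
On $Y\times Y$, both sides equal one, by the induction hypothesis and because $z$ restricts to zero. On $\mathbb{RP}^\infty\times Y$, the bundle is $E\oplus(E\otimes\lambda)$, where $\mathrm{sw}_1(\lambda)=z$. Taking $N$th powers is additive, so (F2) and the induction hypothesis give (4) there as well.

On $M_t$, the class $z$ is pulled back from $\mathbb{RP}^{d-1}$, so $z^N=0$. Thus $\sum_i\mathrm{sw}_i(\xi_t)^N=1$, and comparing degrees concludes the proof. ∎

## B Deconvolution with few slices

We use two properties of semialgebraic dimension [6]. First, if all nonempty fibers of a projection have dimension $e$, the dimension of its domain is $e$ plus that of its image; the locus of fibers of any given dimension is semialgebraic. Second, $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty $Z$.

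*Proof of Lemma 5.* Put $k=\lfloor d/n\rfloor$ and $m=2d-k\ge d$. Let $\mathcal P$ be the space of $m$-tuples of polynomials on $\mathbb R^d$ of degree at most $2n-1$. For $f\in\mathcal P$ and $2\le q\le2n$, let $Z_q(f)\subset(\mathbb R^d)^q$ be the set of blocked tuples.

Fix $q$ distinct points. By interpolation, evaluation at these points maps $\mathcal P$ onto $\mathbb R^{mq}$. The tuple is blocked when each slice is constant on the parts of some partition without singletons. Such a partition has at most $q/2$ parts, so it imposes at least $q/2$ independent linear conditions on that slice. Hence
$$\dim\{(f,x):x\in Z_q(f)\}\le dq+\dim\mathcal P-\frac{mq}2=\dim\mathcal P+\frac{kq}2\le\dim\mathcal P+d .$$
Outside a subset of $\mathcal P$ of smaller dimension, we therefore have $\dim Z_q(f)\le d$ for every $q$. Fix such an $f$ for which the Jacobian determinant of $F=(f_1,\dots,f_d)$ is not identically zero.

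Blocked tuples have distinct points, so $Z_q(f)$ contains no point $(x,\dots,x)$. The set of $x$ with $(x,\dots,x)\in\overline{Z_q(f)}$ thus embeds in $\overline{Z_q(f)}\setminus Z_q(f)$ and has dimension less than $d$. Choose $x_0$ outside these finitely many sets, with $\det DF(x_0)\ne0$.

A small neighborhood of $x_0$ contains no blocked tuple of at most $2n$ points, and $F$ is an analytic diffeomorphism on it. Its image contains a cube $y_0+\tau[0,1]^d$ with $\tau>0$. The slices $x\mapsto f_j(F^{-1}(y_0+\tau x))$ have no such blocked tuple. The first $d$ of them become the coordinates after affine changes of their values. ∎

## C Construction of collisions

*Proof of Lemma 7.* Adding constant slices, we may assume that
$$m=2d-1-k=(N-k)+a.$$
Put $\rho=1/(6r)$ and $L=\min\{d-1,N-k\}$. If $r>1$, order the slices so that $f_j(x)=[x]_j$ for $j\le d$.

**The particles.** For $(C,v)\in\Sigma$ and $c\in C_i$, define
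$$x_c^\pm=p_i+\rho\,(c\pm v_c),\qquad \mu^\pm=\frac1n\sum_{c\in C}\delta_{x_c^\pm},$$
with offsets $p_i=p_i(C,v)$ chosen as follows. Set $[p_i]_d=\frac12+3\rho(i-1)$, and $[p_i]_j=\frac12$ for $L<j<d$.

For $j\le L$, let $H^\pm_{ij}$ and $B^\pm_{ij}$ be the largest and smallest values of $[x_c^\pm]_j$ over $c\in C_i$. Set $[p_1]_j=\frac12$, and determine $[p_2]_j,\dots,[p_r]_j$ successively from
$$H^+_{ij}+H^-_{ij}=B^+_{i+1,j}+B^-_{i+1,j}.\tag{5}$$
The right side is $2[p_{i+1}]_j$ plus a continuous function of $(C,v)$ that is even in $v$. So the offsets are uniquely defined, continuous, and even in $v$. In particular, $v\mapsto-v$ exchanges $x^+_c$ and $x_c^-$.

Since $\|c\pm v_c\|<1$, consecutive offsets differ by at most $3\rho$ in each coordinate. Every coordinate of every particle is therefore within $3\rho(r-1)+\rho<\frac12$ of $\frac12$. Thus $\mu^\pm\in\mathcal M_n$.

**Separation.** Particles from different clusters differ by at least $\rho$ in the last coordinate. Particles from different centers of the same cluster, with either sign, are at least
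$$\rho\Big(\frac2{n^2}-2\cdot\frac1{2n^2}\Big)=\gamma$$
apart. At a center where $\|v_c\|$ is maximal, we also have $\|x^+_c-x^-_c\|=\gamma$. This particle of $\mu^+$ is at least $\gamma$ from every particle of $\mu^-$. Hence any collision of this form is wide.

**The equations.** For each of the last $a$ slices, take the map
$$D_j(C,v)=\big(f_j(x_c^+)-f_j(x_c^-)\big)_{c\in C}\in\mathbb R^C.$$
For each of the first $N-k$ slices and each cluster, sort the values $f_j(x^+_c)$, sort the values $f_j(x_c^-)$, and subtract. This gives $n$ real functions per slice. All these maps are continuous and odd in $v$.

For $j\le L$ and $i<r$, replace the two functions $H^+_{ij}-H^-_{ij}$ and $B^+_{i+1,j}-B^-_{i+1,j}$ by their sum. No function is used twice, because only the last cluster can be a singleton. Let $\Delta$ collect the resulting
$$T=n(N-k)-(r-1)L$$
functions. Since $d-1-L=\max\{0,k-1-(N-d)\}$, condition (2) is equivalent to $T<nN-r(d-1)$. Lemma 6 provides a common zero of $\Delta$ and the $D_j$.

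At this zero, the vanishing of a merged function, together with (5), gives
$$H^+_{ij}=B^-_{i+1,j},\qquad H^-_{ij}=B^+_{i+1,j}.$$
These entries are matched across the two clusters. Every other entry is matched within its cluster by one of the remaining equations. So all lists of $\mu^+$ and $\mu^-$ agree. ∎

## D Polynomial-time deconvolution

**Regularity of the slices.** With $e_q=G[x]_q-z_q$, we have
$$\varphi_z(x)=\big(1-\max\{0,\max_{q\in B}e_q\}+\min\{0,\min_{q\in B}e_q\}\big)_+ ,$$
so $\varphi_z$ is $2G$-Lipschitz. Each sum in (3) has nonnegative terms, at most one of which is nonzero, and therefore equals their maximum. Hence $f/R$ and $g/R$ take values in $[0,1]$ and are $O(G/\eta)$-Lipschitz. The nonzero term is found by sorting the fractional parts of the $G[x]_q$.

*Proof of Lemma 8.* Let $\tau_\ell(t)=\min\{1,(t-\ell)_+\}$ for $\ell=0,\dots,R-1$. If $\varphi_z(x)>\eta$ for some $z$ of the given color, then $f(x)=h(z)\le g(x)\le h(z)+1$. Otherwise $f(x)=g(x)$. In both cases,
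$$\tau_\ell(g(x))-\tau_\ell(f(x))=\sum_{z:\,h(z)=\ell}(\varphi_z(x)-\eta)_+,$$
where the sum is over that color.

Summing the left side over the particles requires only the two unordered lists. Since $\sum_\ell|\tau_\ell(t)-\tau_\ell(t')|\le|t-t'|$, the errors in the lists contribute at most $2nR\delta=2n\eta$ in $\ell_1$. The truncation at $\eta$ contributes at most $n\eta$. Summing over the $b+1$ colors gives the result. ∎

*Proof of Lemma 9.* Draw the $4b$ hash functions independently, each with uniform and $K$-wise independent values. For this, embed the grid in a field of characteristic two with at least $R$ elements, evaluate a random polynomial of degree less than $K$, and keep $\log_2R$ bits.

Fix a set of $q\le K$ grid points and reveal its $4bq$ hash values one at a time. Call a value a *repeat* if the same hash function has already produced it. Each value is a repeat with conditional probability at most $K/R$. The probability of at least $bq$ repeats is therefore at most $2^{4bq}(K/R)^{bq}$. A union bound over all sets gives a failure probability of at most
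$$\sum_{q\ge1}\Big(\frac{16K(G+1)}R\Big)^{bq}\le\frac1{10d-1}.$$
There are $2d-1$ blocks, so all of them succeed with probability at least $4/5$.

Given a $K$-sparse $y$, order its support by decreasing $|y_z|$. The first $q$ points have at most $bq$ repeats, for every $q$. Summation by parts bounds the sum of $|y_z|$ over all repeats by $b\|y\|_1$. The absolute total of a bin is at least the magnitude of its first entry minus those of its repeats. Thus
$$\sum_j\|(h_j)_*y\|_1\ge4b\|y\|_1-2b\|y\|_1 . \qquad ∎$$

*Proof of Lemma 10.* Each minimization is a linear program of polynomial size, since $|A|\le\max\{s^2,G+1\}$.

Suppose that the estimates at both children of $B$ have $\ell_1$ error at most $e$; take $e=0$ at a leaf. The mass of $\pi^B$ outside $A$ is then at most $2e$. So the restriction of $\pi^B$ to $A$ has objective value at most $4b(2e+\theta)$, and the minimizer $y$ satisfies
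$$\frac1{4b}\sum_j\|(h_j)_*(y-\pi^B)\|_1\le2e+2\theta .$$
The vector $y-\pi^B$ is $K$-sparse, so Lemma 9 gives $\|y-\pi^B\|_1\le4e+4\theta$. Because $\pi^B$ is $s$-sparse, keeping the $s$ largest entries at most doubles this error, to $8e+8\theta$.

The tree has height $\lceil\log_2d\rceil$. Writing $\pi$ for the true vector at the root, we obtain
$$\|\widehat\pi-\pi\|_1\le74\,d^3\theta<\frac1{d+1}.$$

Each particle gives mass at least $1/(d+1)$ to some grid point, which must then lie in the support of $\widehat\pi$. All grid points receiving mass from one particle are within $\ell_\infty$ distance one of each other. Hence each particle is associated with exactly one component $\Gamma$.

The number of particles associated with $\Gamma$ differs from $\widehat\pi(\Gamma)$ by at most
$$|\widehat\pi(\Gamma)-\pi(\Gamma)|+\pi\big(\{z:\widehat\pi(z)=0\}\big)\le\|\widehat\pi-\pi\|_1<\tfrac12,$$
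so rounding recovers it exactly. A component has at most $s$ points, and hence $\ell_\infty$ diameter at most $s-1$. Each particle is therefore within Euclidean distance $s\sqrt d/G\le\epsilon$ of the point returned for its component. ∎
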